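# The Exact Tradeoff between Adaptivity and Approximation under Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best approximation that can be obtained in a given number of adaptive rounds when maximizing a monotone submodular function of curvature $\kappa<1$ under a cardinality constraint $k$. Let $L=\ln(n/k)/\ln\ln(n/k)$. We define a nondecreasing function $\rho_\kappa(c)$ through finite linear programs, and show that with $cL$ rounds the optimal ratio converges to $\rho_\kappa(c)$ at every point $c$ where this function is continuous. The algorithm makes $n^{1+o(1)}$ queries, and the lower bound holds for any polynomial number of queries. We also show that $\rho_\kappa(c)=1-\kappa$ for $c\le1$, that $\rho_\kappa(c)=1-\kappa/2+\Theta(\kappa(1-1/c))$ for $c>1$, and that $\rho_\kappa(c)\to1-\kappa/e$ as $c$ grows.

## 1. Introduction

Many tasks in summarization and recommendation ask for $k$ out of $n$ elements that maximize a monotone submodular function. The greedy algorithm gives a $1-1/e$ approximation (Nemhauser et al., 1978), but each of its steps waits for the previous one. The *adaptivity* of an algorithm counts its rounds of parallel function evaluations (Balkanski & Singer, 2018a).

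Balkanski & Singer (2018b) studied this measure for functions of curvature $\kappa<1$. Their main theorem gives the ratio $\max(1-\kappa,\,1/2-\epsilon)$ in $O_\epsilon(\log n/(1-\kappa))$ rounds. They also showed that beating $1-\kappa$ by a constant takes $\log n/(12\log\log n)$ rounds. Later algorithms reach $1-1/e-\epsilon$ in $O_\epsilon(\log n)$ rounds (Balkanski et al., 2019; Ene & Nguyen, 2019; Fahrbach et al., 2019; Chen et al., 2021). With polynomially many queries and no limit on rounds, the optimal ratio is $1-\kappa/e$ (Sviridenko et al., 2015). These results leave gaps in both the ratio and the number of rounds.

*What is the best approximation that a given number of rounds can buy?*

We answer this question up to a factor $1+o(1)$ in the rounds and an additive $o(1)$ in the ratio. Fix $\kappa\in(0,1)$, let $\ln^2n\le k=o(n)$, and put
$$L=\frac{\ln(n/k)}{\ln\ln(n/k)}.$$
For the function $\rho_\kappa$ defined in Section 2, any $c'<c<c''$ and any $\epsilon>0$, we prove:

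- An algorithm with $cL$ rounds and $n^{1+o(1)}$ queries achieves $\rho_\kappa(c')-\epsilon$ (Theorem 1).
- No algorithm with $cL$ rounds and polynomially many queries achieves $\rho_\kappa(c'')+\epsilon$ (Theorem 2).
- The function $\rho_\kappa$ equals $1-\kappa$ up to $c=1$, jumps to $1-\kappa/2$, rises from there at a rate linear in $c-1$, and tends to $1-\kappa/e$ (Theorem 3).

For example, $1.01L=o(\log n)$ rounds give a ratio strictly above $1-\kappa/2$, which in turn exceeds $\max(1-\kappa,1/2)$. With $O(L/\epsilon)$ rounds the ratio is $1-\kappa/e-\epsilon$.

Both bounds go through finite objects that we call *templates*. A template involves no queries and no randomness. Every run of our algorithm contains a template whose value is essentially no larger than the ratio of that run. Conversely, long templates can be expanded into instances on which no algorithm beats their value.

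We do not have a closed form for $\rho_\kappa$ on $c>1$. The constants in the algorithm are very large, and one of them is not explicit. Like the theorem it improves, Theorem 1 needs $\kappa<1$.

**Paper organization.** Section 2 defines templates. Section 3 gives the algorithm and Section 4 the matching lower bound. Section 5 estimates $\rho_\kappa$, and Section 6 discusses related work.

## 2. Preliminaries

Set functions are normalized to vanish on $\emptyset$. We write $f_S(a)=f(S\cup a)-f(S)$. The function $f:2^N\to\mathbb R_+$ is monotone submodular, $|N|=n$, and $\mathtt{OPT}=\max_{|S|\le k}f(S)$. It has *curvature* at most $\kappa$ if $f_S(a)\ge(1-\kappa)f(a)$ whenever $a\notin S$. We put $\beta=\kappa/(1-\kappa)$. In each *round*, an algorithm submits a batch of value queries that may depend on the answers of earlier rounds. For a nonnegative vector, $|x|$ is the sum of its coordinates and $x(C)$ is the sum over $C$.

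We use two standard facts about a monotone submodular function $h$ with multilinear extension $H$ (see Calinescu et al., 2011).

- *Pipage rounding.* $H$ has nonpositive second derivatives, and is convex along any direction that raises one coordinate and lowers another. So, given positive sizes for the coordinates, any $x$ can be moved to a point with at most one fractional coordinate, without changing the total size, enlarging the support, or decreasing $H$ plus a given linear function.
- *Sampling.* If a random set $R\subseteq A$ contains each element with probability at least $p$, then $\mathbb E\,h(R)\ge p\,h(A)$.

**Definition 1.** *A $(K,r,c)$-template consists of sets $V_1,\dots,V_K\subseteq[r]$ with $|[r]\setminus V_i|\le r/c$, weights $\lambda_1,\dots,\lambda_K\ge0$ that are not all zero, and a monotone submodular function $h$ on the elements*
$$\{(t,i): i\in[K],\ t\in V_i\cup\{r+1\}\},$$
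*which are ordered lexicographically. The element $e=(t,i)$ has layer $t$, color $i$ and weight $\lambda(e)=\lambda_i$. We require:*

- **(T1)** *$h(e)\le\beta\lambda(e)$ for every $e$.*
- **(T2)** *If $e<e'$ have the same color and all of $S$ precedes $e$, then $h_S(e')\le h_S(e)$.*

*Layer $r+1$ is the set $\Omega$ of targets. The other elements are copies. The value of the template is*
$$\max_{S}\ \frac{h(S)+\lambda(S)+(K-|S|)\max_i\lambda_i}{h(\Omega)+\lambda(\Omega)},$$
*where $S$ ranges over sets of at most $K$ copies. Finally,*
$$\rho_\kappa(c)=\inf_{K}\ \limsup_{r\to\infty}\ \min\{\text{value of a }(K,r,c)\text{-template}\}.$$

For fixed sets $V_i$, the minimum is a linear program once the denominator is normalized to $1$. The function $\rho_\kappa$ is nondecreasing and at most $1$. By pipage rounding, allowing fractional sets of copies does not change the value of a template. If every color has at least $K$ copies, the maximum is attained with $|S|=K$.

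By (T1), $\lambda(\Omega)\ge(1-\kappa)(h(\Omega)+\lambda(\Omega))$, so every template has value at least $1-\kappa$. For $c\le1$, a single target with $h=\kappa$ and $\lambda=1-\kappa$ is a template. Hence $\rho_\kappa(c)=1-\kappa$ for $c\le1$. This ratio is achieved in one round by the $k$ best singletons.

## 3. The Algorithm

**Preprocessing.** Let $\delta>0$ be a small constant such that $M=1/\delta$ is an integer. Query all singletons and scale $f$ so that the $k$ largest sum to $k$. Then $(1-\kappa)k\le\mathtt{OPT}\le k$, and $A_0=\{a:f(a)>M\}$ has at most $\delta k$ elements.

Let $\ell(a)$ be $(1-\kappa)f(a)$ rounded down to a multiple of $\delta$, except that $\ell=0$ on $A_0$. Define
$$g(S)=f(S\cup A_0)-f(A_0)-\ell(S).$$
As in Sviridenko et al. (2015), curvature makes $g$ monotone submodular. Moreover,
$$g(a)+\ell(a)\le M,\qquad g(a)\le\beta\ell(a)+(1+\beta)\delta. \tag{1}$$
The level sets of $\ell$ are called *classes*, and $\ell_C$ is the value of $\ell$ on class $C$. There are at most $M^2+1$ classes. A class is *small* if it has fewer than $k$ elements.

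For $x\in\mathbb R_+^N$, let $S(x)$ contain each $a$ independently with probability $1-e^{-x_a}$. Put $G(x)=\mathbb E\,g(S(x))$. The derivative $G_a(x)=\mathbb E\,g_{S(x)}(a)$ lies in $[0,M]$ and is nonincreasing in $x$.

To *round* $x$, make $\lceil x(C)\rceil$ independent draws from each class $C$ with probabilities proportional to $x$. Pad them to $\min(|C|,\lceil x(C)\rceil)$ distinct elements of $C$, and add $A_0$. If the result has more than $k$ elements, keep a uniformly random $k$-subset.

**Description of the algorithm.** The algorithm runs many threads in parallel. A thread holds a sampling distribution $\mu$ and $J$ vectors $z^1,\dots,z^J$ called *blocks*. We write $z^I=\sum_{b\in I}z^b$. In each round a thread sorts the elements into a constant number of types, tries all ways of sampling from the types, and gives every type the same total weight. The threads pool their distributions at the end of each of $E$ epochs.

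The parameters $\xi,\gamma,J,E$ are constants chosen in Section 3.3. Set
$$m=\lfloor(cL-2)/E\rfloor,\qquad m'=\lceil\xi m\rceil,\qquad T=Em,\qquad \sigma=\frac{\gamma^2\xi}{2^JME}.$$
Let $q$ be a constant bound on the number of types.

> **Algorithm 1** BRANCHING-SAMPLING
>
> Start one thread with zero blocks. Its $\mu$ picks a uniform class, then a uniform element of that class.
>
> **For** each of $E$ epochs:
>
> 1. **Repeat** for $m$ rounds, in every thread:
>    - Put $y=\sigma k\mu$. Estimate $G_a(z^I)$ and $G_a(z^I+y)$ within $\gamma$, for all $a\in N$ and $I\subseteq[J]$.
>    - The *type* of $a$ consists of its class and its estimates, rounded down to multiples of $\gamma$.
>    - Replace the thread by one child for each choice of $b\in[J]$, a bit, and amounts $n_\theta\in[0,k/m']$ that are multiples of $\gamma k/(qT)$. The child adds $\sum_\theta n_\theta\,\mu(\cdot\mid\text{type }\theta)$ to $z^b$. It also adds $y$ to $z^b$ if the bit is set.
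>    - In each child, replace $\mu(a)$ by $\mu(a)/\mu(\text{type of }a)$ and normalize.
> 2. Replace every $\mu$ by the average over all threads.
>
> Round each $z^I$ of each thread $\Theta(\log n)$ times, query the resulting sets, and **return** the best.

There are $T+2\le cL$ rounds. Each thread has $O(1)$ children, so there are $e^{O(L)}=n^{o(1)}$ threads. By Hoeffding's inequality, $O(\log n)$ samples per estimate make all estimates accurate with probability $1-1/(2n)$. The number of queries is therefore $n^{1+o(1)}$.

We fix a run with accurate estimates. For two elements of the same type, the true values of each estimated quantity differ by at most $3\gamma$.

### 3.1. Hidden epochs

Let $B=\sigma m'=\Theta(L)$. A round of a thread is *blocked* for $a$ if both $\mu(\text{type of }a)<1/B$ and $k\mu(a)<1/B$. The element $a$ is *exposed* in an epoch if every line of threads through that epoch has at least $m'$ rounds that are not blocked for $a$. Otherwise it is *hidden*. This notion does not depend on a choice of thread, so the analysis can plan a thread knowing when each element will be exposed.

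**Lemma 1.** *As $n/k\to\infty$, each element is hidden in at most a $\frac{1+o(1)}{(1-\xi)c}$ fraction of the epochs, and elements of small classes are never hidden.*

*Proof.* Consider $\phi=\ln\min(k\mu(a),1)\le0$. A blocked round increases $\phi$ by at least $\ln B-\ln q$. Any other round decreases it by at most $\ln q$. After averaging, $\phi$ is at least its largest value in any thread minus $O(L)$.

Thus $\phi$ changes by at least $-O(L)$ in every epoch, and by at least $(m-m')\ln B-O(L)$ in an epoch where $a$ is hidden. The latter quantity is
$$(1-o(1))\,\frac{(1-\xi)c}{E}\,\ln(n/k).$$
Initially $\phi\ge-\ln(n/k)-O(1)$, and $\phi\ge-O(1)$ if the class of $a$ is small. Since $L=o(\ln(n/k))$, both claims follow. □

### 3.2. Imitating a set of elements

The next lemma builds blocks that behave like prescribed sets, simultaneously with respect to every union of earlier blocks.

**Lemma 2.** *Take $J$ disjoint intervals of epochs, in increasing order. For each $b\in[J]$, let $\eta_b\in(0,1]$, and let $O^b$ be a set of at most $k$ elements, each exposed in some epoch of the $b$-th interval. Put $\tau=(M+4)\gamma$. Then some final thread satisfies, for all $b$ and $I\subseteq[b-1]$,*
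$$\eta_b\sum_{o\in O^b}G_o(z^I+z^b)-\tau k\ \le\ G(z^I+z^b)-G(z^I)\ \le\ \eta_b\sum_{o\in O^b}G_o(z^I)+\tau k, \tag{2}$$
$$\sum_C\big|z^b(C)-\eta_b|O^b\cap C|\big|\le\tau k. \tag{3}$$

*Proof.* We describe which child to follow. Block $b$ grows only during the $b$-th interval.

For each $o\in O^b$, choose an exposed epoch in this interval, and *serve* $o$ in the first $m'$ rounds of that epoch that are not blocked for it. In a round, the demand of a type is $\eta_b/m'$ times the number of its elements being served. Let $n_\theta$ be this demand rounded down to the grid.

The demand of $\theta$ is at most $y(\theta)$. Indeed, either $y(\theta)\ge k/m'$, or every served $o$ of this type has $y_o\ge1/m'$. So the vector $v=\sum_\theta n_\theta\mu(\cdot\mid\theta)$ satisfies $v\le y$.

Define the nonincreasing potential
$$\Psi(z)=\sum_{I\subseteq[b-1]}\sum_{o\in O^b}G_o(z^I+z)\in[0,2^JMk].$$
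If $z$ is the current value of block $b$, set the bit exactly when $\Psi(z)-\Psi(z+y)>\gamma km'/T$. This happens at most $2^JMT/(\gamma m')$ times, so the vectors $y$ add total mass at most $\gamma k$. Rounding the demands removes total mass at most $\gamma k$. Since a type determines a class, this gives (3).

Let $z^b$ denote the final block. Whether or not the bit is set, for each $I\subseteq[b-1]$,
$$\sum_{o\text{ served}}G_o(z^I+z+y)\ \ge\sum_{o\text{ served}}G_o(z^I+z^b)-\frac{\gamma km'}{T}.$$
Since $v\le y$, the round increases $G(z^I+z)$ by at least
$$\sum_av_aG_a(z^I+z+y)\ \ge\ \frac{\eta_b}{m'}\sum_{o\text{ served}}\big(G_o(z^I+z^b)-3\gamma\big)-\frac{(1+M)\gamma k}{T}.$$
Each $o$ is served $m'$ times, so summing over the rounds gives the lower bound in (2).

For the upper bound, the gain is at most $\sum_az^b_aG_a(z^I)$. The mass added for $o$ lies on elements $a$ with $G_a(z^I)\le G_o(z^I)+3\gamma$, and the vectors $y$ contribute at most $M\gamma k$. □

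### 3.3. From a run to a template

Fix $1<c'<c$. We choose the constants in the following order. It matters that $K$ is chosen before $r$.

1. Choose $\xi\in(0,1)$ with $\frac1{(1-\xi)c}\le\frac1{c'}-5\xi$.
2. Put $P=\lceil(\xi\delta)^{-2}\rceil$, $K_0=2^P/\delta^2$, and $s_j=(\delta^2/4P)^{P+1-j}$ for $1\le j\le P+1$.
3. Put $K=K_0/s_1$, $\tau=\delta^2/(4PK)$ and $\gamma=\tau/(M+4)$.
4. Choose $r\ge P/\xi$ with $(1-1/c')r\ge K$ such that every $(K,r,c')$-template has value at least $\rho_\kappa(c')-\delta$. Definition 1 provides arbitrarily large such $r$.
5. Let $Q$ be a multiple of $K_0$ that is sufficiently large in terms of the above. Put $\Lambda=\lceil Q/\xi\rceil$, $J=PQ$ and $E=PQ^\Lambda$.

We assume that $k$ and $n/k$ are large compared with these constants. Let $O$ be an optimal set of size $k$.

A *phase* is an interval of epochs divided into $Q$ equal subintervals. An element is *present* in a phase if it is exposed somewhere in each subinterval.

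**Lemma 3.** *There are $P$ disjoint phases such that all but $\delta^2k$ elements of $O$ are absent from at most $(1/c'-2\xi)P$ of them.*

*Proof.* Cut the epochs into $P$ equal intervals, and view each as the leaves of a $Q$-ary tree of depth $\Lambda$. Independently in each tree, pick a uniform depth in $\{0,\dots,\Lambda-1\}$ and a uniform node at that depth. This node is the phase, and its children are the subintervals.

Fix $o$, and call a node *dark* if $o$ is hidden in all its epochs. If $o$ is absent, then the chosen node is dark or is the parent of a maximal dark node. The first event has probability at most the fraction of hidden epochs in the tree. The second has probability at most $Q/\Lambda$, because maximal dark nodes are disjoint.

By Lemma 1, the expected fraction of phases from which $o$ is absent is at most $1/c'-3\xi$. By Chebyshev's inequality, the fraction exceeds $1/c'-2\xi$ with probability at most $1/(4P\xi^2)\le\delta^2$. Averaging over $o\in O$ gives the claim. □

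**Lemma 4.** *For some final thread there are $I\subseteq[J]$ and numbers $n_C\ge0$ such that*
$$\sum_C|z^I(C)-n_C|\le\delta^2k,\qquad n_C\le(1+\delta)|C|,\qquad\sum_Cn_C\le(1+\delta)k,$$
$$G(z^I)+\sum_C\ell_Cn_C\ \ge\ \rho_\kappa(c')\,\big(g(O)+\ell(O)\big)-O_\kappa(\delta)k.$$

*Proof.* **Groups.** Discard the exceptional elements of Lemma 3. Suppose $k'$ remaining elements of $O$ lie outside the small classes. Sort them by the set of phases in which they are present. There are at most $2^P$ such sets, so we can form $K_0$ disjoint groups of size $\lfloor k'/(K_0+2^P)\rfloor$, each with a single presence set. Then give every group its own $\lfloor|O\cap C|/K_0\rfloor$ elements of $O\cap C$, for each small class $C$. These elements are always present, by Lemma 1.

Call the groups $O_1,\dots,O_{K_0}$. Each has size at most $w=k/K_0$, and each is absent from at most $(1/c'-2\xi)P$ phases. Their union $O'$ misses at most $3\delta^2k$ elements of $O$. By (1),
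$$g(O')+\ell(O')\ge g(O)+\ell(O)-3\delta k.$$

**Blocks.** Assign the $Q$ subintervals of each phase cyclically to the groups. If subinterval $b$ lies in phase $j$ and belongs to group $i$, put $\eta_b=s_j$. Put $O^b=O_i$ if the group is present in phase $j$, and $O^b=\emptyset$ otherwise. Take the thread given by Lemma 2. Below we use only blocks of present groups.

Append one *terminal block* for each group, in a phase $P+1$. It has $\eta_b=1$ and infinite mass on $O_i$, so it stands for the set $O_i$ itself. For a set $I$ of blocks before $b$, define
$$d_b(I)=\frac{G(z^I+z^b)-G(z^I)}{\eta_b}.$$
We have $\tau k/s_1\le\delta w/(4P)$, so (2) gives $0\le d_b(I)\le2Mw$.

Suppose $b<b'$ belong to the same group $i$ and to different phases, and $I$ precedes $b$. Apply the upper bound of (2) to $b'$ and $I\cup\{b\}$. For terminal $b'$, that bound holds by submodularity. By monotonicity,
$$\eta_{b'}d_{b'}(I)\le\eta_bd_b(I)+\eta_{b'}\sum_{o\in O_i}G_o(z^I+z^b)+\tau k.$$
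By the lower bound of (2), the sum is at most $d_b(I)+\tau k/\eta_b$. Since $\eta_b/\eta_{b'}\le\delta^2/(4P)$, we get
$$d_{b'}(I)\le d_b(I)+\delta w/P. \tag{4}$$

**Selecting blocks.** Give each group $1/s_1$ colors, for $K$ colors in total. Cut $[r]$ into $P$ consecutive runs whose lengths differ by at most one. A color has a copy in every layer of run $j$ if its group is present in phase $j$, and in none of them otherwise. Since $r\ge P/\xi$, each color misses at most $r/c'$ layers.

We go through the copies in order and select, for each, a block of its group and phase. The blocks of a phase form $Q/K_0$ cycles, all initially live. Consider a copy of group $i$. Label each live cycle of its phase by the numbers $d_b(I)$, rounded down to multiples of $\delta w/(Kr)$. Here $b$ is the cycle's block of group $i$, and $I$ ranges over sets of previously selected blocks. Keep only the cycles with the most common label. Select the block from the first of them, and delete that cycle.

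The number of labels is bounded in terms of $\delta,K,r$. So for large $Q$ the live cycles never run out. The selected blocks are increasing. If selected blocks $b<b'$ share a group and a phase, then for every set $I$ of selected blocks before $b$,
$$d_{b'}(I)\le d_b(I)+\delta w/(Kr). \tag{5}$$
Assign each target to the terminal block of its group.

**The template.** For a set $S$ of template elements, let $\pi_b(S)\in[0,1]$ be $s_1/\eta_b$ times the number of elements of $S$ assigned to $b$. Let $I(S)$ contain each block $b$ independently with probability $\pi_b(S)$. A copy in run $j$ that is followed by $u$ other copies receives the bonus
$$s_1\delta w\Big(\frac{P+1-j}{P}+\frac{u}{Kr}\Big)\le2s_1\delta w.$$
Targets receive no bonus. Define
$$h(S)=\mathbb E\,G(z^{I(S)})+\text{bonus}(S),$$
and give each color of group $i$ the weight $s_1\big(\ell(O_i)+(1+4/\beta)\delta w\big)$.

The first term of $h$ is the multilinear extension of the monotone submodular function $I\mapsto G(z^I)$, evaluated at $\pi(S)$. So $h$ is monotone submodular. Property (T1) follows from (1) and (2).

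For (T2), let $e<e'$ have the same color and blocks $b,b'$, and let $S$ precede $e$. Their marginals are $s_1\mathbb E\,d_b(I(S))$ and $s_1\mathbb E\,d_{b'}(I(S))$, plus their bonuses. The difference of the bonuses covers the error in (4) or (5).

We have built a $(K,r,c')$-template with $h(\Omega)+\lambda(\Omega)\ge g(O')+\ell(O')$. By the choice of $r$, some set $S$ of $K$ copies satisfies
$$h(S)+\lambda(S)\ge(\rho_\kappa(c')-\delta)\big(g(O')+\ell(O')\big).$$

**Back to blocks.** Since $Ks_1w=k$,
$$h(S)+\lambda(S)\le\mathbb E\,G(z^{I(S)})+\sum_b\pi_b(S)\,\eta_b\,\ell(O^b)+(3+4/\beta)\delta k.$$
Also $\sum_b\pi_b(S)\eta_b=K_0$. Apply pipage rounding to $\pi(S)$ with sizes $\eta_b$, and round the last fractional coordinate up. This gives a set $I$ of at most $K$ nonterminal blocks with $\sum_{b\in I}\eta_b\le K_0+1$.

Put $n_C=\sum_{b\in I}\eta_b|O^b\cap C|$. The value bound follows from the displays above, and the bound on $\sum_C|z^I(C)-n_C|$ follows from (3). We have $\sum_Cn_C\le(K_0+1)w\le(1+\delta)k$, which also gives $n_C\le(1+\delta)|C|$ for classes that are not small. For a small class, every group contains at most $|C|/K_0$ of its elements, so the same bound holds. □

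**Theorem 1.** *Fix $\kappa\in(0,1)$, $1<c'<c$ and $\epsilon>0$. With suitable constants, and for $k$ and $n/k$ sufficiently large,* BRANCHING-SAMPLING *uses at most $cL$ rounds and $n^{1+o(1)}$ queries. For every monotone submodular function of curvature at most $\kappa$, it returns a $(\rho_\kappa(c')-\epsilon)$-approximation with probability at least $1-1/n$.*

*Proof.* Round the vector $x=z^I$ of Lemma 4. The set $S(x)\cap C$ is distributed as the set hit by a Poisson number of draws with mean $x(C)$. The expected value of $g$ is concave and nondecreasing in the number of draws from any one class. Applying Jensen's inequality class by class, our draws have expected $g$-value at least $G(x)$.

After padding, the $\ell$-value is at least $\sum_C\ell_Cn_C/(1+\delta)-\delta k$. With $A_0$, the set has at most $(1+O(\delta))k$ elements, so keeping $k$ of them loses a factor $1-O(\delta)$ in expectation.

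Now $f(A_0)+g(O)+\ell(O)\ge\mathtt{OPT}\ge(1-\kappa)k$. Hence the rounded set has expected value at least $(\rho_\kappa(c')-O_\kappa(\delta))\mathtt{OPT}$. Choose $\delta$ so that the error is at most $\epsilon/2$. The value never exceeds $\mathtt{OPT}$, so each rounding is a $(\rho_\kappa(c')-\epsilon)$-approximation with probability at least $\epsilon/2$. With probability $1-1/(2n)$, one of the $\Theta(\log n)$ roundings succeeds. □

## 4. Lower Bound

We expand each layer of a template into a random layer of real elements, so that one round reveals one layer. For this, a small amount of mass in the later layers must reveal nothing beyond its total in each color. Property (T2) lets us arrange this with an error that does not grow with the number of layers.

Normalize templates so that $h(\Omega)+\lambda(\Omega)=1$, and let $H$ be the multilinear extension of $h$.

**Lemma 5.** *For all $K,R,\alpha>0$ there is $\eta\in(0,\alpha]$, independent of $r$, with the following property. Every template with $K$ colors has a smooth function $\widehat H$, defined for $x$ with coordinates in $[0,1]$ and $|x|\le R$, such that:*

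1. *$\widehat H(0)=0$, $|\widehat H-H|\le\alpha$, $0\le\partial_e\widehat H\le\beta\lambda(e)+\alpha/K$, and all second derivatives of $\widehat H$ are nonpositive.*
2. *For each $t$, when the coordinates in layers $t,\dots,r+1$ sum to at most $\eta$, the value $\widehat H(x)$ depends on them only through their sum in each color.*

*Proof.* Let $\epsilon\in(0,1)$ be small. Implicit constants below depend only on $K,R,\beta$.

Let $w_e(x)=\partial_eH(x_{<e})$, where $x_{<e}$ keeps only the coordinates before $e$. Then $H(x)=\sum_ex_ew_e(x)$. Each $w_e$ is multilinear and nonincreasing, with values in $[0,\beta]$. Its first and second derivatives are therefore $O(1)$.

Write $e^-$ and $e^+$ for the previous and next elements of the same color. If $e$ is first in its color, let $w_{e^-}$ be the constant $\beta\lambda(e)$. By (T1), (T2) and submodularity,
$$\Delta_e:=w_{e^-}-w_e\ge0,\qquad\sum_e\Delta_e\le\beta.$$
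Let $Y_e=\sum_{e'\ge e}x_{e'}$, and let $X_e$ be the same sum restricted to the color of $e$. Then
$$H=\sum_e\beta\lambda(e)x_e-\sum_eX_e\Delta_e.$$

Take a smooth convex function $\varphi$ that vanishes on $[0,\epsilon^2]$ and has slope $1$ on $[2\epsilon^2,\infty)$. Put
$$C_e=\varphi(X_e+\epsilon Y_e),\qquad\chi_e=\varphi'(X_e+\epsilon Y_e),\qquad\widetilde H=\sum_e\beta\lambda(e)x_e-\sum_eC_e\Delta_e.$$
Clearly $|\widetilde H-H|=O(\epsilon)$.

Part 2 holds for $\widetilde H$ with $\eta=\epsilon^2/2$. Indeed, $C_e$ then vanishes in layers $t$ and later. For earlier $e$, the factor $\Delta_e$ ignores these layers, and $C_e$ sees only their color sums.

Let $\tilde x_e=C_e-C_{e^+}\ge0$, where $C_{e^+}=0$ for a target. Within each color, the terms $\epsilon Y_e$ add at most $\epsilon R$ to the masses $x_e$, and $\varphi$ removes at most $2\epsilon^2$. Thus $\sum_e|\tilde x_e-x_e|=O(\epsilon)$.

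*First derivatives.* We have $\partial_aC_e=0$ for $e>a$. For $e\le a$, it equals $(1+\epsilon)\chi_e$ if the colors agree, and $\epsilon\chi_e$ otherwise. Summation by parts gives
$$\partial_a\widetilde H=\beta\lambda(a)-\sum_e(\partial_aC_e)\Delta_e+\sum_e\tilde x_e\,\partial_aw_e.$$
This is at most $\beta\lambda(a)$. Comparing with the same formula for $H$, it is at least $\partial_aH-O(\epsilon)\ge-O(\epsilon)$.

*Second derivatives.* Let $a\le b$. The products $\partial_aC_e\,\partial_b\Delta_e$ vanish, since $\Delta_e$ depends only on coordinates before $e$. The products $(\partial_a\partial_bC_e)\Delta_e$ are nonnegative. Hence
$$\partial_a\partial_b\widetilde H\le-\sum_{e\le b}(\partial_bC_e)\,\partial_a\Delta_e+\sum_{e>b}x_e\,\partial_a\partial_bw_e+O(\epsilon).$$
Along each color, $\chi_e$ is nonincreasing. Summation by parts therefore writes that color's sum $-\sum_{e\le b}\chi_e\partial_a\Delta_e$ as a nonnegative combination of the numbers $\partial_aw_e\le0$. There are two cases.

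- If $\chi_b=1$, this sum for the color of $b$ equals $\partial_aw_b$. So
$$\partial_a\partial_b\widetilde H\le\partial_aw_b+\sum_{e>b}x_e\partial_a\partial_bw_e+O(\epsilon)=\partial_a\partial_bH+O(\epsilon)\le O(\epsilon).$$
- If $\chi_b<1$, then $Y_b\le2\epsilon$. So the sum over $e>b$ is $O(\epsilon)$, and again $\partial_a\partial_b\widetilde H\le O(\epsilon)$.

Finally put $\widehat H=\widetilde H+A\epsilon\big(2(R+1)|x|-|x|^2\big)$, with a constant $A$ large enough to cancel the errors in both derivatives. This preserves part 2, and part 1 holds for small $\epsilon$. □

**Theorem 2.** *Fix $\kappa\in(0,1)$, $0<c<c''$ and $\epsilon>0$, and let $\ln^2n\le k=o(n)$. There is a distribution over monotone submodular functions of curvature at most $\kappa$ on which every algorithm with at most $cL$ rounds and polynomially many queries finds a $(\rho_\kappa(c'')+\epsilon)$-approximation with probability $n^{-\omega(1)}$.*

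*Proof.* Let $\alpha>0$ be small and $r=\lfloor cL\rfloor$. For some constant $K$ and all large $r$, there is a $(K,r,c'')$-template of value at most $\rho_\kappa(c'')+\alpha$. Apply Lemma 5 with $R=2K/\alpha$.

**The layers.** Split $N$ into $K$ nearly equal parts $N_i^0$. Call a pair $(t,i)$ with $1\le t\le r+1$ *thick* if it is an element of the template, and *thin* otherwise. Obtain $N_i^t$ from $N_i^{t-1}$ by keeping each element independently. The probability is $\alpha\eta/(12K^2)$ for a thick pair and $1/\ln(n/k)$ for a thin pair. Put $N_i^{r+2}=\emptyset$.

Each color has at most $r/c''$ thin pairs, so
$$\mathbb E|N_i^{r+1}|\ge k\,(n/k)^{1-c/c''-o(1)}\ge2k.$$
With probability $1-n^{-\omega(1)}$, every $N_i^{r+1}$ has at least $k$ elements.

**The function.** For $A\subseteq N$ let $y_{t,i}=\frac Kk|A\cap(N_i^t\setminus N_i^{t+1})|$. Attach each thin pair to the next thick pair of its color. With $\zeta=\eta/(2Kr)$, define for each thick pair $e$
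$$x_e(A)=\min\Big(1,\ y_e+\sum_{e'\text{ attached to }e}\min(y_{e'},\zeta)\Big).$$
Let
$$g(A)=\min\big(1,\ \widehat H(x(A))+\alpha|A|/k\big)$$
for $|A|\le2k/\alpha$, and let $g(A)=1$ for $|A|\ge k/\alpha$. The two definitions agree where both apply.

The functions $x_e$ are monotone submodular and depend on disjoint parts of $N$. By part 1 of Lemma 5, $g$ is monotone submodular. For $a\in N_i^0$ put $\ell(a)=(K\lambda_i+2\alpha/\beta)/k$, and let $f=g+\ell$. Then $g(a)\le\beta\ell(a)$, so $f$ has curvature at most $\kappa$. Taking $\lfloor k/K\rfloor$ elements from each $N_i^{r+1}$ shows that $\mathtt{OPT}\ge1-\alpha-o(1)$.

**One layer per round.** Queries of size at least $k/\alpha$ reveal nothing. Call a smaller set $A$ *$t$-typical* if, for all $i$ and $t'\ge t$, the quantity $\frac Kk|A\cap N_i^{t'}|$ is at most $\zeta$ when $(t',i)$ is thin, and at most $\eta/(2K)$ when it is thick.

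Suppose $A$ is determined by the sets $N_i^{t'}$ with $t'<t$. Then the conditional mean of each of these quantities is at most one sixth of its bound. For thin pairs, this uses $r=o(\ln(n/k))$. By the Chernoff bound, $A$ fails to be $t$-typical with probability at most $K(r+1)2^{-\zeta k/K}=n^{-\omega(1)}$.

For a $t$-typical set, consider the coordinates $x_e$ of color $i$ in layers $t$ and later. Their sum is $\frac Kk|A\cap N_i^t|$ plus the capped contributions of the attached thin pairs before layer $t$. This is at most $\eta/K$. By part 2 of Lemma 5, $f(A)$ is then given by a formula that involves only the sets $N_i^{t'}$ with $t'\le t$.

Fix the algorithm's random bits and answer round $t$ by this formula. The queries of round $t$ then depend only on the sets with $t'<t$. Treat the output as a query of round $r+1$. By a union bound, with probability $1-n^{-\omega(1)}$ every query is typical for its round, and this run coincides with the true run.

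**The output.** The output $A$ has $|A|\le k$, and $x(A)$ has mass at most $\eta$ on the targets. Let $x$ be its restriction to the copies. The mass of $x$ in color $i$ is at most $\frac Kk|A\cap N_i^0|$, so $|x|\le K$ and
$$f(A)\le H(x)+\sum_e\lambda(e)x_e+(K-|x|)\max_i\lambda_i+O_\kappa(\alpha)\le\rho_\kappa(c'')+O_\kappa(\alpha).$$
The last step is pipage rounding. Taking $\alpha$ small completes the proof. □

A monotone function has at most countably many discontinuities, so the two theorems meet.

**Corollary 1.** *Fix $\kappa\in(0,1)$ and let $\ln^2n\le k=o(n)$. For every $c>0$ at which $\rho_\kappa$ is continuous, and hence for all but countably many $c$, the optimal ratio with $cL$ rounds and polynomially many queries is $\rho_\kappa(c)+o(1)$.*

## 5. The Shape of the Tradeoff

**Theorem 3.** *Let $c>1$ and $v=1-1/c$. Write $\rho_\kappa(c)=1-\kappa+\kappa\theta$. Then*
$$\max\Big\{\frac12+\frac v{1000},\ \Big(1-\frac1e\Big)v\Big\}\ \le\ \theta\ \le\ \min\Big\{\frac12+v,\ 1-\frac1e\Big\}.$$

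*Proof of the upper bounds.* We adapt the coverage functions of Feldman et al. (2020). Let $p<1/v$ be a positive integer. Cut the layers into $p$ nearly equal runs, and let $K_j$ colors have copies exactly in run $j$. For large $r$, each color misses at most $r/c$ layers.

Take disjoint regions $U_1,\dots,U_p$, each of measure $1/p$. The targets of run $j$'s colors partition $U_j$ equally. Each copy in run $j$ covers each point of $U_j\cup\dots\cup U_p$ with probability $\alpha_j/K_j$, independently of the other copies, where $\alpha_j=1/(p-j+1)$. Let $h$ be $\kappa$ times the expected covered measure. Give the colors of run $j$ the weight $(1-\kappa)/(pK_j)$.

Then $h(\Omega)+\lambda(\Omega)=1$, and (T1) holds with equality. So does (T2), because copies from runs up to $j$ cover $U_j\cup\dots\cup U_p$ uniformly.

As all $K_j\to\infty$, the value of a set with $u_jK_j$ copies from run $j$ converges, uniformly for bounded $u$, to the concave function
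$$\Gamma(u)=\frac\kappa p\sum_{i=1}^p\Big(1-e^{-\sum_{j\le i}\alpha_ju_j}\Big)+\frac{1-\kappa}p\sum_ju_j.$$
Choose the $K_j$ asymptotically proportional to $\partial_j\Gamma(\mathbf 1)>0$. By concavity, the value of the template tends to $\Gamma(\mathbf 1)$.

For $p=1$ this is $1-\kappa/e$. In general,
$$e^{-\sum_{j\le i}\alpha_j}\ge\prod_{j\le i}(1-\alpha_j)=\frac{p-i}p,$$
which gives $\theta\le\frac12+\frac1{2p}$. Take $p=\lceil1/v\rceil-1\ge1/(2v)$. □

*Proof of the lower bounds.* Fix $K$ and a template with $r$ large. The case $h(\Omega)=0$ is trivial. Otherwise, it suffices to find a fractional set $x$ of copies, with mass $1$ in each color, for which $H(x)/h(\Omega)$ is at least the claimed bound minus $o(1)$. This is because $h(\Omega)\le\kappa(h(\Omega)+\lambda(\Omega))$.

Replace $h$ by $\min(h,h(\Omega))$, which preserves (T2), and scale so that $h(\Omega)=1$. Let $\Omega_W$ denote the targets with colors in $W$, or their indicator vector.

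Suppose $x$ is supported before layer $t$, and $y$ puts mass $s$ on the copy in layer $t$ of each color in $W$. Adding these coordinates in order and applying (T2) and submodularity gives
$$H(x+y)-H(x)\ \ge\ s\,\big(H(x+y+\Omega_W)-H(x+y)\big). \tag{6}$$

Call a set of colors *frequent* if it is exactly the set of colors of at least $\sqrt r$ layers in $[r]$. All but $2^K\sqrt r$ layers have a frequent set. So the set of a random such layer contains each color with probability at least $v-o(1)$.

**The bound $(1-1/e)v$.** By sampling, some frequent $W$ has $h(\Omega_W)\ge v-o(1)$. Apply (6) to $Q=\lfloor\sqrt r\rfloor$ of its layers with $s=1/Q$. The result has value at least $(1-(1+1/Q)^{-Q})\,h(\Omega_W)$. Add one copy of each remaining color.

**The bound $1/2+v/1000$.** Let $p=\lceil3/v\rceil$ and $U=10p$. By sampling, some $p$ frequent sets have a union $W^*$ with $h(\Omega_{W^*})\ge0.9$. Cover the other colors with further frequent sets. Shrink all these sets to a partition of the colors in which at most $p$ *main* parts partition $W^*$.

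We give each part $U+1$ layers in which its colors appear. Scan the layers until some remaining part has appeared $U+1$ times, give it these layers, and restart the counts. This succeeds for large $r$. It orders the parts as $W_1,\dots,W_d$, with the layers of each part preceding those of the next.

We refine the usual exchange argument for the ratio $1/2$ (cf. Fisher et al., 1978). Start with $x^0=0$. At step $j$ put
$$\psi_j(x)=H(x+\Omega_{W_{j+1}\cup\dots\cup W_d}),\qquad m_j(x)=H(x+\Omega_{W_j})-H(x).$$
The function $m_j$ is nonincreasing. For $x\ge x^{j-1}$, submodularity and monotonicity give
$$m_j(x)\ge\psi_{j-1}(x^{j-1})-\psi_j(x). \tag{7}$$

Let $y_0,\dots,y_U$ put mass $1/2$ on the copies of $W_j$ in its successive layers. Put $x'=x^{j-1}+y_0$ and $x^j=x'+y_u$, where $u\ge1$ maximizes $\psi_j(x'+y_u)$. Define
$$\text{gain}_j=H(x^j)-H(x^{j-1}),\quad\text{loss}_j=\psi_{j-1}(x^{j-1})-\psi_j(x^j),\quad\sigma_j=\psi_j(x^j)-\psi_j(x')\ge0.$$
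By (6) and (7),
$$\text{gain}_j\ge\tfrac12m_j(x')+\tfrac12m_j(x^j)\ge\text{loss}_j+\sigma_j/2. \tag{8}$$

Next let $x''=x'+y_1+\dots+y_U$. By (6), $1\ge H(x'')\ge\frac U2m_j(x'')$. By the choice of $u$, $\psi_j(x'')\le\psi_j(x')+U\sigma_j$. With (7), these give
$$U\sigma_j\ge\text{loss}_j-2/U. \tag{9}$$

The gains sum to $H(x^d)$ and the losses sum to $1-H(x^d)$. Let $D=2H(x^d)-1$. Then $D$ is the sum of the nonnegative terms $\text{gain}_j-\text{loss}_j$.

By (8), $\text{gain}_j\ge m_j(x^d)$. So the gains of the main parts sum to at least $0.9-H(x^d)=0.4-D/2$, and their losses sum to at least $0.4-3D/2$. Summing (9) over the main parts and using (8),
$$20pD=2UD\ \ge\ 0.4-\tfrac32D-0.2.$$
Hence $D\ge1/(110p)\ge v/440$, and $H(x^d)\ge\frac12+\frac v{880}$. □

## 6. Related Work

**Adaptivity.** The closest work is Balkanski & Singer (2018b), discussed in the introduction. Random layers that are revealed one per round come from Balkanski & Singer (2018a). Li et al. (2020) introduced layers that shrink by a constant factor, and showed that $r<\frac13\log_2n$ rounds give at most $1-1/e-\Omega(1/r)$. Our lower bound interleaves both kinds of layer. Making a function exactly symmetric near typical queries, and repairing it with a small concave term, follows the symmetry gap method of Vondrák (2013). For unconstrained nonmonotone maximization, Ene & Nguyen (2027) show that $\Theta(\log(1/\epsilon))$ rounds in the worst case are optimal for the ratio $1/2-\epsilon$.

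**Curvature and streaming.** Curvature is due to Conforti & Cornuéjols (1984). The split into a linear and a submodular part is from Sviridenko et al. (2015). The coverage functions in Theorem 3 are based on those that Feldman et al. (2020) designed to prove that $1/2$ is optimal for one-pass streaming.

**Reweighting.** Raising the sampling weights of elements that a sample represents poorly goes back to Clarkson (1995). Assadi (2024) and Quanrud (2024) use this idea for matching and matroid intersection. Here the weights are equalized across types and pooled across threads.
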